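# Clustering with fair-center representation: a requirement of $r$ costs a factor of $\sqrt r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diversity-aware clustering, the $k$ centers must include a prescribed number of facilities from each of $t$ overlapping groups. Finding a feasible solution is the set multicover problem. For a fixed largest requirement $r$, the best known running time is $(r+1)^t$, up to polynomial factors. We ask for the right base of this exponential.

We give a randomized algorithm with base $\sqrt{\pi e r/2}$, and with base $\sqrt8$ for $r=2$. This improves on $r+1$ for every $r\ge2$. The same base suffices for constant-factor parameterized approximations of diversity-aware $k$-median and $k$-means. Conversely, base $\sqrt{r/2}$ for even one $r\ge2$ would give a $(2-\delta)^N$-time algorithm for Set Cover on $N$ elements, with sets of unrestricted size. For $(\min,+)$ dynamic programs we prove unconditionally that $\sqrt8$ is optimal and that the constant $\pi e/2$ is asymptotically optimal.

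## 1 Introduction

Suppose that a committee must include at least ten women, ten junior members, ten members from each region, and so on, for $t$ overlapping groups in all. A procedure that examines the candidates one at a time will keep a tally for each group. Each tally has eleven relevant values, so it seems that the procedure must distinguish $11^t$ situations.

Requirements of this kind define the *diversity-aware $k$-median* problem [2]. Thejaswi, Gadekar, Ordozgoiti and Osadnik [1] approximate it in time exponential in $tk$. They also decide feasibility by a dynamic program over $(r+1)^t$ tallies, where $r$ is the largest requirement. They state a conditional lower bound of $(r+1-\epsilon)^t$ for every $r$, but its proof treats only $r=1$, which is Set Cover. They close by asking whether the factor $\log r$ in the exponent can be removed.

We ask a finer question: *by what factor does a group with requirement $r$ multiply the running time?* The answer is of order $\sqrt r$, unless Set Cover itself has a faster algorithm. For the committee above, $11^t$ becomes $6.54^t$.

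**Contributions.** Our results are of two kinds.

**Computational complexity.**
- A base of $\sqrt{r/2}$ would improve on the $2^N$ bound for Set Cover. This holds for every approximation ratio and every dependence on $k$ (Proposition 3.1).
- Every $(\min,+)$ dynamic program has base at least $(1-o(1))\sqrt{\pi er/2}$, and at least $\sqrt8$ for $r=2$ (Proposition 3.2).

**Algorithms.**
- We decide feasibility with base $\sqrt{\pi er/2}$, and with base $\sqrt8$ for $r=2$ (Theorem 4.1). To our knowledge, this is the first classical algorithm for general set multicover with a base below $r+1$ for fixed $r$.
- With the same base we obtain a $(3+\epsilon)$-approximation that opens exactly $k$ centers (Theorem 4.2), and a bicriteria approximation (Corollary 6.1).

Section 2 fixes notation. Sections 3 and 4 state the lower and upper bounds, and Sections 5 and 6 give the algorithms. Section 7 discusses earlier work and Section 8 lists what remains open. The lower bounds are proved in the appendix.

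## 2 Preliminaries

**Notation.** We are given a metric space $(U,d)$, clients $C\subseteq U$, facilities $F\subseteq U$, groups $G_1,\dots,G_t\subseteq F$, requirements $\vec r=(r[1],\dots,r[t])$ and a budget $k\le|F|$. We write $n$ for the input size and $r=\max_i r[i]$. We may assume $1\le r[i]\le k$ for all $i$. The characteristic vector $\chi_f\in\{0,1\}^t$ records the groups that contain $f$. A *tally* is an integer vector $x$ with $0\le x\le\vec r$. The entropy $H$ is measured in bits.

**Definition 2.1.** A set $S\subseteq F$ is *feasible* if $|S|\le k$ and $|S\cap G_i|\ge r[i]$ for all $i$. The problem $\vec r$-SAT asks whether a feasible set exists. Div-$k$-Median asks for a feasible set minimizing $\sum_{c\in C}d(c,S)$. Div-$k$-Means uses squared distances.

Any feasible set can be padded to size exactly $k$ without increasing its clustering cost. Our bounds use the constants

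$$\beta_1=2,\qquad \beta_2=\sqrt8,\qquad \beta_r=\sqrt{\pi er/2}\quad(r\ge3),\qquad \gamma_r=2^{H(\mathrm{Bin}(r,1/2))}.$$

We put $B(\vec r)=\prod_i\beta_{r[i]}\le\beta_r^t$. Note that $\gamma_2=\beta_2$. The standard estimate $H(\mathrm{Bin}(r,\frac12))=\frac12\log_2(\pi er/2)+O(1/r)$ gives $\gamma_r/\beta_r\to1$.

## 3 Hardness

Earlier lower bounds for multicover problems assume the exponential time hypothesis (ETH) or the Set Cover Conjecture for sets of bounded size. Refutations of both have recently been reported; see [19, 20]. The new Set Cover algorithms handle sets of size $o(\log N)$.

For sets of unrestricted size we know of no algorithm with a base below 2. The randomized form of the Log-Set Cover Conjecture [18] rules one out. We reduce from this unrestricted problem.

**Proposition 3.1.** *Fix $r\ge2$ and $1\le b<2^{\lfloor\log_2r\rfloor/2}$. Suppose that a randomized algorithm decides $\vec r$-SAT with requirements at most $r$ in time $f(k)\,b^t\,n^{O(1)}$, for some function $f$. Then, for some $\delta>0$, Set Cover with $N$ elements and $m$ sets has a randomized algorithm with running time $(2-\delta)^N m^{O(1)}$.*

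The threshold for $b$ always exceeds $\sqrt{r/2}$, and it equals $\sqrt r$ when $r$ is a power of two. An approximation algorithm must return a feasible set whenever one exists. Hence the proposition also applies to approximating Div-$k$-Median or Div-$k$-Means within any factor.

Our second bound needs no hypothesis. Fix the facilities, groups, requirements and budget. A *$(\min,+)$ circuit* has as inputs the constant $0$ and weights $w_f$ for $f\in F$. Each gate takes the minimum or the sum of two earlier values. The circuit *solves* the instance if, for all $w\ge0$, it outputs the least weight of a feasible set. This is the usual model of pure dynamic programming. It includes our algorithm and the weighted form of the recurrence in [1].

**Proposition 3.2.** *For every $r\ge2$ and $\epsilon\in(0,1)$ there are a constant $k$ and instances with budget $k$, largest requirement $r$, arbitrarily large $t$ and $|F|\le2^{\epsilon t}$, such that every $(\min,+)$ circuit solving them has at least $(\gamma_r-\epsilon)^t$ gates.*

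## 4 Our results

Our main theorem matches Proposition 3.1 up to a constant factor in the base. It matches Proposition 3.2 exactly for $r=2$, and up to a factor $1+o(1)$ as $r$ grows.

**Theorem 4.1.** *There is a randomized algorithm that, given a feasible instance and nonnegative weights on the facilities, finds a feasible set of least weight with probability at least $1-e^{-n}$. It runs in time $B(\vec r)\,n^{O(1)}$ and never returns an infeasible set. Moreover, every feasible instance is solved by a $(\min,+)$ circuit of size $B(\vec r)\,n^{O(1)}$.*

| $r$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| previous base $r+1$ | 3 | 4 | 5 | 6 | 11 |
| our base $\beta_r$ | 2.83 | 3.58 | 4.13 | 4.62 | 6.53 |
| circuit lower bound $\gamma_r$ | 2.83 | 3.51 | 4.09 | 4.59 | 6.53 |

*Table 1: Bases of the exponential in $t$, rounded to two decimals.*

The same base suffices for clustering. In the next theorem we assume, as in [1], that the aspect ratio of the metric is polynomially bounded.

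**Theorem 4.2.** *For every $\epsilon\in(0,\frac12)$ there are a randomized $(3+\epsilon)$-approximation for Div-$k$-Median and a randomized $(9+\epsilon)$-approximation for Div-$k$-Means. Both run in time $(k/\epsilon)^{O(k)}B(\vec r)\,n^{O(1)}$.*

## 5 Algorithms

The algorithm scans the facilities in random order and keeps only the tallies that we call *balanced*. We show that there are few balanced tallies (Section 5.1), and that a fixed solution passes only through balanced tallies with inverse polynomial probability (Section 5.2). We then give the dynamic program (Section 5.3) and apply it to clustering (Section 5.4).

**Intuition.** Halfway through a random order, a group with requirement $r$ has received about $r/2\pm\sqrt r/2$ of its members. Two difficulties stand between this observation and Theorem 4.1.

First, the groups can be correlated arbitrarily. A union bound over the groups loses a factor depending on $t$ in the base, and even a constant loss could erase the gain for small $r$. We use one supermartingale to control all groups and all prefixes together.

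Second, a solution may exceed its requirements, so a facility may count towards only some of its groups. We cannot afford to try all $2^t$ subsets. We therefore add a facility one group at a time, in an order that keeps the intermediate tallies balanced.

### 5.1 Balanced tallies

Let $\lambda_i=\ln2$ if $r[i]=2$, and $\lambda_i=2/r[i]$ otherwise. For $x\in\{0,\dots,r[i]\}$ and $p\in[0,1]$ define

$$\psi_i(x,p)=\lambda_i\Big(\big(x-\tfrac12-p\,(r[i]-1)\big)^2-\tfrac{r[i]}4\Big).$$

Since $\lambda_i\le2/r[i]$, we have $|\partial\psi_i/\partial p|\le4r$. Let $\Gamma$ be the set of multiples of $1/(4rt)$ in $[0,1]$.

**Definition 5.1.** A tally $x$ is *balanced* if there are $p,p'\in\Gamma$ and a cyclic interval $I\subseteq[t]$, possibly empty or equal to $[t]$, such that

$$\sum_{i\in I}\psi_i(x[i],p')+\sum_{i\notin I}\psi_i(x[i],p)\le2.\tag{1}$$

**Lemma 5.2.** *There are $O(r^2t^4)\cdot B(\vec r)$ balanced tallies.*

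*Proof.* There are $O(r^2t^4)$ triples $(I,p,p')$. Fix one, and let $p_i$ be $p'$ for $i\in I$ and $p$ otherwise. Every tally satisfying (1) has $\exp(2-\sum_i\psi_i(x[i],p_i))\ge1$. So the number of such tallies is at most

$$e^2\prod_i\ \sum_{x=0}^{r[i]}e^{-\psi_i(x,p_i)}.$$

Put $\rho=r[i]$ and $\mu=\frac12+p_i(\rho-1)\in[0,\rho]$. We show that the $i$-th sum is at most $\beta_\rho$.

If $\rho=1$, then $\psi_i=0$ and the sum is $2$.

If $\rho=2$, write $u=\mu-1$. The sum equals

$$\sqrt2\,\big(2^{-(1+u)^2}+2^{-u^2}+2^{-(1-u)^2}\big)=\sqrt8\cdot2^{-u^2}\cosh^2(u\ln2).$$

This is at most $\sqrt8$, because $\cosh^2z\le e^{z^2}$ and $\ln2<1$.

If $\rho\ge3$, the sum equals $\sqrt e\sum_{x=0}^{\rho}e^{-2(x-\mu)^2/\rho}$. Poisson summation gives

$$\sum_{x\in\mathbb Z}e^{-2(x-\mu)^2/\rho}=\sqrt{\tfrac{\pi\rho}2}\sum_{j\in\mathbb Z}e^{-\pi^2j^2\rho/2}\cos(2\pi j\mu)\le\sqrt{\tfrac{\pi\rho}2}\,\big(1+3e^{-\pi^2\rho/2}\big).$$

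Our sum omits the points $-1$ and $\rho+1$, and one of them lies within $\rho/2+1$ of $\mu$. Its term is at least $e^{-\rho/2-3}$, which exceeds $3\sqrt{\pi\rho/2}\,e^{-\pi^2\rho/2}$ for $\rho\ge3$. Hence our sum is at most $\sqrt e\sqrt{\pi\rho/2}=\beta_\rho$. ∎

The bound holds with any constant in place of $2$ in (1). We can therefore test balance in polynomial time with finite precision, accepting every balanced tally and only tallies that satisfy (1) with threshold $3$.

### 5.2 Random orders stay balanced

**Lemma 5.3.** *Let $a_1,\dots,a_q\in\{0,1\}^t$ sum to $\vec r$, where $q\le k$. Order these vectors uniformly at random. With probability at least $1/(2rtk^2+1)$, every prefix sum $s$ has some $p\in\Gamma$ with $\sum_i\psi_i(s[i],p)\le2$.*

*Proof.* If $r=1$, all $\psi_i$ vanish. So assume $r\ge2$, which implies $q\ge2$. For a tally $s$ define

$$Q=\sum_i\lambda_i\,r[i](r[i]-1),\qquad p(s)=\frac1Q\sum_i\lambda_i(r[i]-1)\,s[i],$$

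$$\Phi(s)=\sum_i\lambda_i\,s[i](s[i]-1)-Q\,p(s)^2 .$$

Then $0<Q\le2rt$, $p(s)\in[0,1]$, $\Phi(s)\ge-Q$ and $\Phi(\vec r)=0$. Expanding the squares gives

$$\sum_i\psi_i\big(s[i],p(s)\big)=\Phi(s)-\big(p(s)-\tfrac12\big)^2\sum_i\lambda_i(r[i]-1)\le\Phi(s).$$

Rounding $p(s)$ to $\Gamma$ changes the left side by at most $1$. It thus suffices to show that, with the stated probability, $\Phi\le1$ on all prefix sums.

Let $s_j$ be the sum of the first $j$ vectors. We reveal the order from the back. Given the last $q-j$ vectors, $s_{j-1}$ arises by deleting a uniformly random one of the remaining $j$. Let $j\ge3$, and take expectations under this conditioning.

The number $s_j[i](s_j[i]-1)$ counts the ordered pairs of remaining vectors that both have a one in coordinate $i$. Each pair survives the deletion with probability $(j-2)/j$. So the first term of $\Phi$ is multiplied by exactly $(j-2)/j$ in expectation. Since $p(\cdot)$ is linear, Jensen's inequality gives

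$$\mathbf E\big[p(s_{j-1})^2\big]\ge\Big(\frac{j-1}j\Big)^2p(s_j)^2\ge\frac{j-2}j\,p(s_j)^2 .$$

Therefore $\mathbf E[\Phi(s_{j-1})]\le\frac{j-2}j\Phi(s_j)$. It follows that

$$Z_j=Q+\frac{\Phi(s_j)}{j(j-1)},\qquad j=q,q-1,\dots,2,$$

is a nonnegative supermartingale with initial value $Q$. By Ville's maximal inequality,

$$\Pr\big[\max_jZ_j\ge Q+q^{-2}\big]\le\frac{Q}{Q+q^{-2}}=1-\frac1{Qq^2+1}.$$

Outside this event, $\Phi(s_j)<j(j-1)/q^2<1$ for all $j\ge2$. For $j\le1$ the first term of $\Phi$ vanishes, so $\Phi(s_j)\le0$. ∎

The next lemma handles the tallies between two consecutive prefix sums. Its proof is the classical cycle lemma.

**Lemma 5.4.** *Let $s,s'$ be tallies and $p,p'\in\Gamma$, with $\sum_i\psi_i(s[i],p)\le2$ and $\sum_i\psi_i(s'[i],p')\le2$. Some cyclic shift of $1,\dots,t$ has the following property: for each of its prefixes $I$, the tally equal to $s'$ on $I$ and to $s$ elsewhere is balanced.*

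*Proof.* Let $\delta_i=\psi_i(s'[i],p')-\psi_i(s[i],p)$, and let $\bar\delta$ be the mean of the $\delta_i$. Start the shift just after an index $j$ maximizing $\sum_{i\le j}(\delta_i-\bar\delta)$. Every prefix $I$ of the shift then satisfies $\sum_{i\in I}\delta_i\le|I|\bar\delta$. So the left side of (1) is at most

$$\Big(1-\frac{|I|}t\Big)\sum_i\psi_i(s[i],p)+\frac{|I|}t\sum_i\psi_i(s'[i],p')\le2.\qquad∎$$

### 5.3 The dynamic program

The tables of Algorithm 1 are indexed by a count $j\in\{0,\dots,k\}$ and a balanced tally $x$. Missing entries equal $\infty$, and only finite entries are stored. We write $e_i$ for the $i$-th unit vector.

**Algorithm 1** (one trial).

1. Set $A[0,\vec0]\gets0$.
2. For each $f\in F$, in uniformly random order:
   - For each cyclic shift $\sigma$ of $1,\dots,t$:
     - Create a table $A_\sigma$ with $A_\sigma[j+1,x]=A[j,x]+w_f$ for all $j<k$ and all $x$.
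     - For each $i$ with $f\in G_i$, in the order $\sigma$, set $A_\sigma[j,x]\gets\min\{A_\sigma[j,x],\,A_\sigma[j,x-e_i]\}$, simultaneously for all $j$ and all balanced $x$.
   - Replace $A$ by the entrywise minimum of $A$ and the $t$ tables $A_\sigma$.
3. Return a set attaining $\min_jA[j,\vec r]$, if this value is finite.

*Proof of Theorem 4.1.* By induction, every finite entry $A[j,x]$ is the weight of a set $T$ of $j$ distinct scanned facilities with $\sum_{f\in T}\chi_f\ge x$. We store such a set with the entry. In particular, every returned set is feasible.

Now fix a feasible set $S$. For each $i$, select exactly $r[i]$ members of $S\cap G_i$. For $f\in S$, let $a_f\le\chi_f$ indicate the groups for which $f$ was selected. Then $\sum_{f\in S}a_f=\vec r$. The scan induces a uniformly random order on $S$. Suppose that the event of Lemma 5.3 occurs for this order.

We claim that at all times $A[|T|,\sum_{f\in T}a_f]\le\sum_{f\in T}w_f$, where $T$ is the scanned part of $S$. Scanning a facility outside $S$ cannot increase an entry. When $f\in S$ is scanned, let $s$ be the current prefix sum and $s'=s+a_f$, and take the shift $\sigma$ from Lemma 5.4. The updates of $A_\sigma$ can move from $s$ to $s'$ by incrementing exactly the coordinates with $a_f[i]=1$. All tallies on the way are balanced, which proves the claim. The trial therefore returns a set of weight at most that of $S$.

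We run $n(2rtk^2+1)$ independent trials and keep the best result. For a fixed $S$, all trials fail with probability at most $e^{-n}$. There are at most $2^n$ feasible sets, so some sequence of orders succeeds for all of them. Fixing this sequence gives a $(\min,+)$ circuit, since the positions of the infinite entries do not depend on $w$.

**Running time.** By Lemma 5.2, each table has $B(\vec r)\,n^{O(1)}$ entries. The trials make polynomially many passes over such tables, with polynomial work per entry. The same bound applies to the circuit size. ∎

### 5.4 FPT approximation algorithms

We guess leaders and radii as in [1, 21], and treat the resulting balls as additional groups. We use the following coreset theorem [22]. For $z\in\{1,2\}$ and $\nu\in(0,\frac12)$, one can compute in randomized polynomial time a nonnegatively weighted set $C'\subseteq U$ of size $(k/\nu)^{O(1)}\log n$. With constant probability, the weighted cost of every set of $k$ facilities on $C'$ is within a factor $1\pm\nu$ of its cost $\sum_{c\in C}d(c,\cdot)^z$.

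*Proof of Theorem 4.2.* Compute $C'$, with $z=1$ for medians and $z=2$ for means. Let $f_1^*,\dots,f_k^*$ be an optimal solution, and let $c_j$ be a point of $C'$ closest to $f_j^*$. Let $\ell_j$ be $d(c_j,f_j^*)$ rounded up to a power of $1+\nu$, or $0$ if this distance is zero. We enumerate all possibilities for $(c_j,\ell_j)_{j\le k}$. Their number is $((k/\nu)^{O(1)}\log^2n)^k\le(k/\nu)^{O(k)}n^{O(1)}$.

For each guess, add the groups $\Pi_j=\{f\in F:d(f,c_j)\le\ell_j\}$ with requirement $1$, and apply Theorem 4.1 with zero weights. This takes time $2^kB(\vec r)\,n^{O(1)}$. We pad the sets found to size $k$ and return the one of least clustering cost.

For the correct guess, the optimal solution satisfies the new requirements, so with high probability we find a feasible set $S$ meeting every $\Pi_j$. Let $c\in C'$ have nearest optimal center $f_j^*$. Since $d(c_j,f_j^*)\le d(c,f_j^*)$,

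$$d(c,S)\le d(c,f_j^*)+d(f_j^*,c_j)+\ell_j\le(3+\nu)\,d(c,f_j^*).$$

The ratio is therefore at most $\frac{1+\nu}{1-\nu}(3+\nu)^z$. Take $\nu$ to be a small constant multiple of $\epsilon$. ∎

## 6 Bicriteria approximation

As observed in [1], the union of a feasible set and an unconstrained solution meets all requirements and costs no more than the unconstrained solution. Theorem 4.1 thus gives the following bound, which has no exponential dependence on $k$.

**Corollary 6.1.** *Given a polynomial-time $\alpha$-approximation for $k$-median, one can find, for any feasible instance, at most $2k$ facilities that meet all requirements and cost at most $\alpha$ times the Div-$k$-Median optimum. The algorithm is randomized and runs in time $B(\vec r)\,n^{O(1)}$. The same holds for $k$-means.*

## 7 Related work

Diversity-aware $k$-median was introduced in [2]. The ratios $1+\frac2e+\epsilon$ for medians and $1+\frac8e+\epsilon$ for means are obtained in [1, 3], with a factor $2^{tk}$ in the running time. The $(3+\epsilon)$-approximation of [1] has the same factor, which Theorem 4.2 replaces by $B(\vec r)$. Gadekar and Thejaswi [4] give an $O(\log k)$-approximation in time $(nk^t)^{O(1)}$, even with capacities.

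**Set multicover.** The base $r+1$ goes back to Nederlof [5] and Hua et al. [6]. Glos et al. [7] give a quantum algorithm whose base is smaller than $r+1$ but still linear in $r$. For $r=4$ and $r=5$ its bases are about $4.42$ and $5.33$, already larger than ours. Bonamy et al. [8] and Knop et al. [9] showed under ETH that the logarithm in the exponent is necessary for multicoloring and for integer programming with few constraints. Their bounds do not determine its coefficient.

**Techniques.** Eisenbrand and Weismantel [10] confine a dynamic program for integer programming to a neighborhood of a line segment. Jansen and Rohwedder [11] shrink this neighborhood using discrepancy. For general $0/1$ matrices these widths grow with $t$, and the arguments allow columns to be reused freely. For bounded variables, [10] gives time $2^{\tilde O(t^2)}n^{O(1)}$, which is better than our bound when $r$ is huge compared with $t$.

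Pruning a table after randomly splitting or permuting the items is an idea from knapsack algorithms [12, 13]. Lemmas 5.3 and 5.4 make it work in high dimension without losing a factor in the base.

Proposition 3.1 uses Lindström's detecting matrices [14], with a Fourier argument in the style of Bshouty [15]. These matrices were brought to complexity lower bounds in [8], and the combination of parity and counting in Lemma A.1 follows [9]. The preprocessing of Set Cover follows [23, 24]. Proposition 3.2 applies the method of Jerrum and Snir [16].

## 8 Conclusions & future work

For fixed $r$, half of the exponent $t\log r$ can be removed. The other half is necessary unless Set Cover has an algorithm with base below 2.

Three questions remain open. For general algorithms, our upper and lower bounds on the base differ by a factor of about $2.07$ at large powers of two, and by less than $3$ for every $r$; we do not know the true constant. We do not know whether the ratio $1+\frac2e+\epsilon$ can be reached with base $O(\sqrt r)$. Nor do we know whether this base allows a constant ratio with exactly $k$ centers and only polynomial dependence on $k$.

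## A Proofs

Below, $o_k(1)$ denotes a quantity that tends to zero as $k\to\infty$ with $r$ fixed.

### A.1 Proof of Proposition 3.1

Let $h=\lfloor\log_2r\rfloor$ and $L=h2^{h-1}$. The following matrix lets $2^h$ groups check the coverage of $L$ elements.

**Lemma A.1.** *There is a $0/1$ matrix $M$ with $2^h$ rows, $L$ columns and at most $2^h$ ones per row that has the following property. If $y_1,\dots,y_g\in\mathbb Z_{\ge0}^L$ satisfy $\sum_uy_u=g\mathbf1$ and $My_u\ge M\mathbf1$ for all $u$, then $y_u=\mathbf1$ for all $u$.*

*Proof.* The rows are the strings $z\in\{0,1\}^h$. The columns are the pairs $(J,i)$ with $\emptyset\ne J\subseteq[h]$ and $0\le i<|J|$; there are $L$ of them.

Let $E_{J,|J|-1}$ be the set of all $2^{|J|-1}$ strings of odd weight in $\{0,1\}^J$. Choose pairwise disjoint subsets $E_{J,0},\dots,E_{J,|J|-2}$ of it with $|E_{J,i}|=2^i$. Set $M[z,(J,i)]=1$ exactly when the restriction $z_J$ lies in $E_{J,i}$. For each $z$, at most $2^{h-1}$ sets $J$ make the weight of $z_J$ odd, and each of them contributes at most two ones to row $z$.

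Consider the sum $\sum_z(-1)^{|z_J|}M[z,(J',i)]$. If $J\not\subseteq J'$ it is zero, as one sees by flipping a coordinate in $J\setminus J'$. If $J'=J$ it equals $-2^{h-|J|+i}$.

The inequalities $My_u\ge M\mathbf1$ add up to an equality, so $M(y_u-\mathbf1)=0$ for every $u$. Suppose that some entry $y_u[J,i]$ differs from $1$. Over all $u$, choose such a $J$ that is maximal under inclusion, and then the least such $i$. Combining the rows with the signs $(-1)^{|z_J|}$ gives

$$\sum_{i'\ge i}2^{i'}\big(y_u[J,i']-1\big)=0\qquad\text{for every }u.$$

Hence every $y_u[J,i]$ is odd, and so at least $1$. These entries have average $1$, so they all equal $1$, a contradiction. ∎

Consider a Set Cover instance with universe $X$ of size $N$, with $m$ sets and budget $\kappa\le N$. Let $k$ be a large constant.

**Step 1: few parts.** For each set of size greater than $N/k$, we try including it and solve the remaining instance by the standard dynamic program. This takes time $2^{(1-1/k)N}(mN)^{O(1)}$. It remains to detect a cover whose sets all have size at most $N/k$.

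Suppose that such a cover exists. Shrink its sets to make them disjoint, and merge them greedily into parts, closing a part once it has at least $N/k$ elements. We obtain a partition $X_1,\dots,X_k$ of $X$, possibly with empty parts, such that

$$|X_j|\le2N/k\qquad\text{and}\qquad\sum_j\tau(X_j)\le\kappa.$$

Here $\tau(Y)$ is the least number of sets covering $Y$. We tabulate $\tau(Y)$ for all $Y$ with $|Y|\le2N/k$ by dynamic programming, in time $2^{o_k(1)N}(mN)^{O(1)}$.

**Step 2: blocks.** Split $X$ at random into blocks of size $L$, with fewer than $L$ elements left over. A block is *bad* if two of its elements lie in the same part, and *good* otherwise. Each block is bad with probability at most $\binom L2\frac2k\le L^2/k$. So with probability at least $\frac12$, at most a $2L^2/k$ fraction of the blocks is bad.

We guess the bad blocks, trying $2^{o_k(1)N}$ possibilities. Let $g$ be the number of good blocks, and label the elements of each good block bijectively by the columns of $M$. All other elements are *unlabeled*.

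For each $j$ we also guess $\tau_j=\tau(X_j)$ and, for each label $\ell$, the number $n_{j,\ell}$ of elements of $X_j$ with that label. We keep only guesses with $\sum_j\tau_j\le\kappa$ and $\sum_jn_{j,\ell}=g$ for all $\ell$. Since $k$ and $L$ are constants, there are polynomially many.

**Step 3: the instance.** For each guess, create a facility $(j,Y)$ for every $j\in[k]$ and every $Y\subseteq X$ such that:

- $|Y|\le2N/k$ and $\tau(Y)=\tau_j$;
- $Y$ has exactly $n_{j,\ell}$ elements with label $\ell$, for each $\ell$;
- $Y$ meets every good block at most once.

Discard the guess if some $j$ has no facility. The budget is $k$, and there are three kinds of groups.

- For each $j$, the facilities $(j,\cdot)$ form a group with requirement $1$.
- For each unlabeled element $x$, the facilities with $x\in Y$ form a group with requirement $1$.
- For each good block and each nonzero row $z$ of $M$, take the facilities for which $Y$ contains an element of the block whose label $\ell$ has $M[z,\ell]=1$. They form a group with requirement $(M\mathbf1)[z]\le r$.

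**Correctness.** For the correct guess, the set $\{(j,X_j):j\in[k]\}$ is feasible.

Conversely, for any guess, a feasible set contains exactly one facility $(j,Y_j)$ for each $j$. The sets $Y_j$ cover all unlabeled elements. Let $y_u[\ell]$ count the indices $j$ for which $Y_j$ contains the element with label $\ell$ in the $u$-th good block. The guessed label counts give $\sum_uy_u=g\mathbf1$, and the third kind of groups gives $My_u\ge M\mathbf1$. By Lemma A.1, all labeled elements are covered too. Thus $X$ has a cover by at most $\sum_j\tau_j\le\kappa$ sets.

**Running time.** Each instance has size $2^{o_k(1)N}N^{O(1)}$, and its number of groups is

$$t\le k+L+\frac{2L^2}kN+\frac{2^h}LN=\Big(\frac2h+o_k(1)\Big)N+O(1).$$

We run the assumed algorithm $O(N)$ times on each instance, which makes the total error probability negligible. The time for all guesses is

$$f(k)\,2^{(\frac2h\log_2b+o_k(1))N}(mN)^{O(1)}.$$

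Since $b<2^{h/2}$, the coefficient of $N$ is below $1$ for a large enough constant $k$. Together with Step 1 and a constant number of repetitions, this proves the proposition. ∎

### A.2 Proof of Proposition 3.2

**The instance.** Let $k>r$ be a large constant, and let $t_0$ be a large multiple of $\binom kr$. The facilities are the pairs $(j,V)$ with $j\in[k]$, $V\subseteq[t_0]$ and $|V|=rt_0/k$. For $i\in[t_0]$, the group $G_i=\{(j,V):i\in V\}$ has requirement $r$. For $j\in[k]$, the facilities $(j,\cdot)$ form a group with requirement $1$. The budget is $k$. Thus $t=t_0+k$ and $|F|\le k\,2^{o_k(1)t_0}$.

A feasible set has exactly one facility $(j,V_j)$ for each $j$. Since $\sum_j|V_j|=rt_0$, it meets every requirement with equality. We describe it by the sequence of $r$-sets $R_i=\{j:i\in V_j\}$, for $i\in[t_0]$.

**What a circuit produces.** Associate a set $P_v\subseteq\mathbb Z_{\ge0}^F$ with each node $v$ of a circuit solving the instance. The input $w_f$ gets the unit vector of $f$, and the constant $0$ gets the zero vector. A minimum gate takes the union of its children's sets, and a sum gate takes their Minkowski sum. The node $v$ then computes $\min_{x\in P_v}\langle w,x\rangle$. Let $P$ be the set at the output, and write $|x|$ for the sum of the entries of $x$.

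The support of every $x\in P$ contains a feasible set. To see this, take $w=0$ on the support and $w=1$ elsewhere. Hence $|x|\ge k$, and if $|x|=k$ then $x$ is the indicator vector of a feasible set.

Conversely, let $S$ be feasible, and take $w=1$ on $S$ and $w=k+1$ elsewhere. The output is $k$, so some $x\in P$ has support in $S$ and $|x|=k$. By the previous paragraph, $x=\mathbf1_S$.

**Assigning solutions to gates.** Follow the production of $\mathbf1_S$ down from the output, as long as the current vector has size greater than $k/2$. Inputs produce vectors of size at most $1$, so we stop at a sum gate $v$, with children $v_1$ and $v_2$. There we have a decomposition $\mathbf1_S=x_1+x_2+x_3$ with

$$x_1\in P_{v_1},\qquad x_2\in P_{v_2},\qquad x_3+P_v\subseteq P,\qquad |x_1|,|x_2|,|x_3|\le k/2.$$

Assign $S$ to $v$.

Suppose that $S'$, with decomposition $x_1'+x_2'+x_3'$, is assigned to the same gate. Then $x_1'+x_2+x_3$ and $x_1+x_2'+x_3'$ both lie in $P$. Their sizes add up to $2k$, so both are indicator vectors of feasible sets. Feasible sets meet all requirements with equality, so $x_1$ and $x_1'$ have the same count in every group. The same holds for $x_2$ and $x_2'$.

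The gate therefore determines the sets $K_1,K_2\subseteq[k]$ of indices $j$ used by $x_1$ and $x_2$. It also determines the sequence

$$\big(|R_i\cap K_1|,\ |R_i\cap K_2|\big)_{i\in[t_0]}.\tag{2}$$

**Counting.** Choose $(R_i)_{i\in[t_0]}$ uniformly among the sequences in which all $r$-subsets of $[k]$ occur equally often. Each such sequence describes a feasible set.

Fix $K_1$ and $K_2$, and let $D$ be the distribution of $(|R\cap K_1|,|R\cap K_2|)$ for a uniformly random $r$-subset $R$ of $[k]$. By symmetry, the sequence (2) is uniform among all sequences with empirical distribution $D$. The standard bound on multinomial coefficients shows that there are at least $2^{t_0H(D)}/(t_0+1)^{(r+1)^2}$ of these. So our random solution is assigned to any fixed gate with probability at most

$$(t_0+1)^{(r+1)^2}\,2^{-t_0H(D)}.\tag{3}$$

It remains to bound $H(D)$. Sampling $R$ with replacement changes $D$ by at most $r^2/k$ in total variation. The support has bounded size, so the entropy changes by $o_k(1)$. The new distribution is multinomial, with $r$ trials and three probabilities that are each at most $\frac12$. This probability vector is majorized by $(\frac12,\frac12,0)$. The entropy of a multinomial distribution is a Schur-concave function of its probability vector [17]. Hence

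$$H(D)\ge H\big(\mathrm{Bin}(r,\tfrac12)\big)-o_k(1).$$

Every solution is assigned to some gate. By (3), the circuit therefore has at least $\gamma_r^{t_0}\,2^{-o_k(1)t_0}/(t_0+1)^{(r+1)^2}$ gates. Taking first $k$ and then $t_0$ large enough proves the proposition. ∎
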